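# Undecidability of Global Stability for Permanent Competitive Lotka-Volterra Systems with Many Species

Claude

*Autonomous unpublished manuscript*

## Abstract

For every sufficiently large fixed number of species, no algorithm decides whether the interior equilibrium point of a Lotka-Volterra system with rational coefficients is globally asymptotically stable, even if the system is known to be competitive and permanent. For global attractivity we obtain an exact description. The subsets of $[0,1]$ on which a rational polynomial family of such systems, in some dimension, has a globally attractive equilibrium are precisely the effectively coanalytic sets. Hence in large dimension global attractivity is not a Borel property of the interaction matrix. Both results rest on a realization theorem, which prescribes exactly any finite jet of a rotation-equivariant normal form at the equilibrium while controlling every positive solution. The matrices that we construct have purely imaginary eigenvalues. The case of Hurwitz matrices is left open.

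## 1. Introduction

A basic question about a Lotka-Volterra model is whether all positive solutions converge to the interior equilibrium point. Three sufficient conditions apply in any dimension without structural assumptions:

**(A)** the Volterra-Lyapunov conditions (see [7]);

**(B)** the eigenvector conditions of Baigent and Hou [1], which extend those of Zeeman and Zeeman [19];

**(C)** the conditions of Karafyllis [8], which contain (A) and (B) and come from a larger family of Lyapunov functions.

For three species, D-stability has recently been shown to suffice as well, although it does not suffice for four (see [20]).

The work [8] closes by asking for less demanding conditions. The natural goal is a checkable criterion that is necessary as well as sufficient. It would be enough to have one for permanent systems, since (B) assumes permanence and Corollary 1 in [8] assumes a weaker form of it.

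We show that this goal cannot be reached when the number of species is large. Global asymptotic stability is undecidable for permanent competitive systems (Theorem 1 and Corollary 1). Global attractivity, the property studied in [8], is as complicated as its definition allows (Theorem 2 and Corollary 2).

For general polynomial vector fields, undecidability of stability was proved by Korda [9] and by Shevchenko, Liu and Liu [15]. Their results do not transfer to our setting, because the classical embedding of polynomial systems into Lotka-Volterra systems [2, 6] generally produces a singular matrix, and then no interior equilibrium can be attractive. Our main tool (Theorem 3) replaces this embedding. It produces a permanent competitive system whose global behavior reduces to a prescribed normal form, up to an error of arbitrarily high order. We then design normal forms that test Diophantine equations in spite of the error.

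Section 2 states the results. Section 3 contains an example and a comparison with earlier work. Theorem 3 is proved in Section 4, and Theorems 1 and 2 are proved in Section 5. Section 6 lists what remains open.

**Notation.**

- $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the largest modulus of a coordinate, and $1_n=(1,\dots,1)^T$.
- $K$ denotes a positive constant that may change from line to line.
- For a function $U$ on $\mathbb C^m$ we set $\langle U\rangle(\xi)=\frac1{2\pi}\int_0^{2\pi}e^{-it}U(e^{it}\xi)\,dt$. We call $U$ *equivariant* if $U=\langle U\rangle$, that is, if $U(e^{it}\xi)=e^{it}U(\xi)$ for all real $t$.
- A polynomial on $\mathbb C^m$ is a polynomial in $\xi$ and $\bar\xi$. It is *rational* if its coefficients lie in $\mathbb Q(i)$.
- Derivatives of maxima are upper right derivatives.

## 2. Main Results

As in [8], we scale the interior equilibrium point to $1_n$ and write

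$$\dot x=\operatorname{diag}(x)A(x-1_n),\qquad x\in\mathbb R^n_+.\tag{1}$$

System (1) is called:

- *competitive* if all entries of $A$ are negative;
- *permanent* if all solutions eventually stay in one bounded set, and all positive solutions eventually stay in one compact subset of $\operatorname{int}(\mathbb R_+^n)$.

The point $1_n$ is *globally attractive* if every positive solution tends to it. It is *globally asymptotically stable* if it is also stable in the sense of Lyapunov.

A *permanent competitive family* is a matrix $A(\alpha)$ with entries in $\mathbb Q[\alpha]$ for which (1) is competitive and permanent for every $\alpha\in[0,1]$.

We use two standard classes of sets $S\subseteq[0,1]$ (see [12]).

- $S$ is *effectively closed* if $\mathbb R\setminus S$ is the union of a computable sequence of open intervals with rational endpoints.
- $S$ is *effectively coanalytic*, or $\Pi^1_1$, if
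$$[0,1]\setminus S=\bigcup_f\bigcap_{l\ge1}C_{(f_1,\dots,f_l)}.\tag{2}$$
Here $f$ runs over the infinite sequences of positive integers. Each $C_s$ is a finite, possibly empty, union of closed rational intervals (single points allowed) that is computable from the finite sequence $s$, and $C_{s'}\subseteq C_s$ when $s'$ extends $s$. Equivalently, $S$ is defined by an arithmetical condition preceded by one universal real quantifier.

**Theorem 1:** *Let $S\subseteq[0,1]$ be effectively closed. In every sufficiently large dimension $n$ there is a permanent competitive family such that:*

**(a)** *for $\alpha\in S$, the point $1_n$ is globally asymptotically stable;*

**(b)** *for $\alpha\in[0,1]\setminus S$, the point $1_n$ is neither stable nor globally attractive.*

**Theorem 2:** *A set $S\subseteq[0,1]$ is the set of all $\alpha$ at which the interior equilibrium point of some permanent competitive family is globally attractive if and only if $S$ is effectively coanalytic. In that case such a family exists in every sufficiently large dimension.*

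To state the realization theorem, divide the coordinates of $\mathbb C^m$ into consecutive blocks. Let $\|\xi\|_j$ be the largest modulus among the coordinates in the block of $j$ and in earlier blocks. A map is *triangular* if, for every $j$, its $j$-th component depends only on those coordinates. A rational polynomial vector field $F(\xi;\alpha)$ is *admissible* if it is equivariant and triangular and has no terms that are linear in $\xi$.

**Theorem 3:** *Let $F$ be admissible, let $N\ge2$ be an integer with $2N>\deg_\xi F$, and let $0<\theta<1$. In every sufficiently large dimension $n$ there is a permanent competitive family with the following property. For each $\alpha\in[0,1]$ there is a $C^1$ system*

$$\dot\xi=i\Omega\xi+F(\xi;\alpha)+E(\xi),\qquad\Omega>0,\tag{3}$$

*on a positively invariant polydisc $B=\{\|\xi\|\le R_B\}$, $R_B\ge1/\theta$, such that for some $\theta'>0$ and all $j$*

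$$|E_j(\xi)|\le\theta\|\xi\|_j^{2N+1},\tag{4}$$

$$\operatorname{Re}(\bar\xi_jE_j(\xi))\le\theta'\big(\theta\|\xi\|_j^{2N+2}-|\xi_j|^{2N+2}\big),\tag{5}$$

*and:*

**(a)** *$1_n$ is globally attractive for (1) if and only if all solutions of (3) in $B$ tend to $0$;*

**(b)** *$1_n$ is stable for (1) if and only if $0$ is stable for (3).*

Theorems 1 and 2 have the following consequences.

**Corollary 1:** *Let $n$ be sufficiently large, and consider rational $n\times n$ matrices for which (1) is competitive and permanent. Each of the following properties of $1_n$ is undecidable: stability, local asymptotic stability, global attractivity, global asymptotic stability. Moreover, no algorithm halts on exactly those of these matrices that have the property.*

Indeed, let $\mathcal H\subseteq\{1,2,\dots\}$ be the halting set. Apply Theorem 1 to $S=\{0\}\cup\{1/e:e\notin\mathcal H\}$. The matrix $A(1/e)$ is computable from $e$, and it has any one of the four properties exactly when $e\notin\mathcal H$.

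**Corollary 2:** *Let $n$ be sufficiently large, and consider $n\times n$ matrices for which (1) is competitive and permanent.*

**(i)** *Deciding global attractivity for the rational ones is $\Pi^1_1$-hard.*

**(ii)** *There are no Polish space $\mathcal V$ and Borel set $\mathcal W\subseteq\mathbb R^{n\times n}\times\mathcal V$ such that, for these matrices, global attractivity is equivalent to the existence of $V\in\mathcal V$ with $(A,V)\in\mathcal W$. In particular, global attractivity is not a Borel property.*

For (i), apply Theorem 2 to $\{1/e:e\in\mathcal O\}$, where $\mathcal O$ is a complete $\Pi^1_1$ set of positive integers. For (ii), apply it to a $\Pi^1_1$ set $S$ that is not analytic (see [12]). A criterion as in (ii) would make $S$ analytic.

## 3. An Example and Comparison with Existing Results

The following example shows that global attractivity and global asymptotic stability differ even for permanent competitive systems. It is also a component of the proof of Theorem 2.

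**Example 1:** For $w\in\mathbb C^2$ put $r=|w|^2$ and $Y=3(|w_1|^2-|w_2|^2)/r$. Formula (23) below, with $\rho=\mathcal I=0$, defines an admissible field for which

$$\dot Y=-r^4(9-Y^2)(Y+2)(Y^2+Y+r),\qquad\dot r=r^5(2-Y^2-r).\tag{6}$$

While $0<r\le1/8$, the strip $|Y|\le1/2$ cannot be left, and $\dot r\ge r^5$ in it. Hence the origin is unstable. Nevertheless, all solutions tend to the origin, by the proof of Claim 4 below with $\varsigma=0$. Both statements survive the errors in (24). Theorem 3 therefore gives a permanent competitive system whose interior equilibrium point is globally attractive and unstable. For general differential equations this phenomenon goes back to Vinograd [17]. $\triangleleft$

**I. Relation with Lyapunov criteria.** The matrix conditions in (A), (B) and (C) are semialgebraic, so they can be checked by an algorithm. By Corollary 1, in large dimension no computable list of checkable sufficient conditions covers all globally asymptotically stable systems. This includes infinite hierarchies of polynomial or sum-of-squares tests. For global attractivity, Corollary 2 excludes even a criterion that quantifies over all $C^1$ functions $V$, provided that the conditions imposed on $V$ are Borel.

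**II. Relation with the results in [9, 15].** Those papers treat polynomial fields whose coefficients can be chosen freely. We share with them the device of computing in projective coordinates and recording the outcome in the radial growth rate. Diophantine equations are also the starting point of [15], and testing integrality by oscillating functions goes back to Richardson [14]. The additional difficulty here is that the term $E$ in (3) is not under our control, so the test cannot rely on exact algebraic relations.

**III. Relation with realization results.** Kozlov and Vakulenko [10] realize prescribed dynamics approximately in Lotka-Volterra systems, which transfers structurally stable behavior. Stability of a degenerate equilibrium requires exact Taylor coefficients, and global attractivity requires control of all solutions. Theorem 3 provides both. The idea of realizing finite jets on center manifolds is known from parabolic equations (see Poláčik [13]). Our last step uses Hofbauer's correspondence between Lotka-Volterra and replicator equations (see [7]).

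## 4. Proof of Theorem 3

We use the following form of the center manifold theorem.

**Invariant Manifold Theorem (see [3, 4, 16]):** *Let $k>0$, let $f,\tilde f$ be bounded together with their derivatives of each order, and consider*

$$\dot\eta=i\eta+\varepsilon f(\eta,z),\qquad\dot z=-kz+\varepsilon\tilde f(\eta,z).\tag{7}$$

*Given $l\geq 2$, for small $\varepsilon$ the complete orbits with bounded $z$ fill the graph of a function of $\eta$ whose $C^l$ norm is $O(\varepsilon)$. Every solution is asymptotic to a solution on this graph. An equilibrium on the graph is stable if and only if it is stable within the graph. The estimates depend only on $k$, $l$ and the bounds for $f,\tilde f$.*

**Proof of Theorem 3:**

**Step 1: A damping term that vanishes to high order.** For $\sigma\in\mathbb C$ and $k>0$ let

$$M(\sigma)=k\int_0^\infty e^{-kt}e^{\operatorname{Re}(e^{-it}\sigma)}dt=\frac{k}{1-e^{-2\pi k}}\int_0^{2\pi}e^{-kt}e^{\operatorname{Re}(e^{-it}\sigma)}dt.$$

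Define $g_k$ by

$$\big\langle e^{\operatorname{Re}\sigma}/M(\sigma)\big\rangle=g_k(|\sigma|^2)\,\sigma.\tag{8}$$

The function $g_k(J)$ is real analytic in $(k,J)$ for $k,J\ge0$. For rational $k$ its Taylor coefficients at $J=0$ lie in $\mathbb Q(i)$, and $g_k(0)=i/(2(k+i))$.

Along $\dot\sigma=i\sigma$ we have $\dot M=k(e^{\operatorname{Re}\sigma}-M)$. So the positive quotient in (8) has mean $1$ on circles, and $|g_k(J)|\le J^{-1/2}$.

For $k=0$, $M$ is the Bessel function $I_0(|\sigma|)$. The product formula $I_0(t)=\prod_\zeta(1+t^2/\zeta^2)$ over the positive zeros $\zeta$ of $J_0$ (see [18]) gives

$$g_0(J)=\frac{I_0'(\sqrt J)}{\sqrt J\,I_0(\sqrt J)}=\sum_\zeta\frac2{\zeta^2+J}.$$

In particular, no Taylor coefficient of $g_0$ vanishes.

Define rational numbers $\pi_l$ and a function $\Psi_k$ by

$$\prod_{l=1}^N\frac{l^2J}{1+l^2J}=1-\sum_{l=1}^N\frac{\pi_l}{1+l^2J},\qquad\Psi_k(J)=g_k(0)-\sum_{l=1}^N\pi_lg_k(l^2J).$$

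Expanding at $J=0$ gives $\sum\pi_l=1$ and $\sum\pi_ll^{2d}=0$ for $1\le d<N$. Hence $\Psi_k(J)=O(J^N)$ for every $k$. Moreover,

$$\Psi_0(J)=\sum_\zeta\frac2{\zeta^2}\prod_{l=1}^N\frac{l^2J}{\zeta^2+l^2J}.$$

It follows that, for small $k>0$,

$$J^{-N}\operatorname{Re}\Psi_k(J)>0\quad\text{for all }J\ge0.\tag{9}$$

Indeed, for large $J$ this holds uniformly in $k\le1$ because $|g_k(J)|\le J^{-1/2}$. On the remaining compact interval it follows by continuity in $k$.

Fix a rational $k>0$ for which (9) holds and the first $N$ Taylor coefficients of $g_k$ are nonzero. Put $\nu=1/(1+k^2)$.

**Step 2: The Lotka-Volterra system.** Let $\Lambda$ be the set of all $\lambda\in\mathbb C^m$ whose entries have real and imaginary parts in $\{0,\dots,2N\}$. Let $\Lambda_j$ consist of those $\lambda$ that vanish on the blocks after the block of $j$.

We use real weights $c_{j\lambda}$ that vanish unless $\lambda\in\Lambda_j$. The reference weights are $c^0_{j,le_j}=\pi_l/l$ for $1\le l\le N$, where $e_j$ is the $j$-th unit vector, and zero otherwise. We assume $|c-c^0|\le1$.

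Let $\varepsilon,\delta\in(0,1)$ and $\omega=1-\varepsilon k\nu$. For $\eta=p+iq\in\mathbb C^m$ and $v\in\mathbb R^\Lambda$ put

$$\phi(t)=\frac{e^{\delta t}-1}\delta,\quad s_\lambda=\operatorname{Re}(\lambda^T\eta),\quad y_\lambda=e^{s_\lambda-v_\lambda},\quad W_j=\sum_\lambda c_{j\lambda}(y_\lambda-1).$$

Consider

$$\dot p_j=-\omega\phi(q_j)-\varepsilon\nu\phi(p_j)+\varepsilon W_j,\qquad\dot q_j=\phi(p_j),\qquad\dot v_\lambda=k(y_\lambda-1).\tag{10}$$

The functions $P_j=e^{\delta p_j}$, $Q_j=e^{\delta q_j}$ and $y_\lambda$ map the state space diffeomorphically onto an open orthant. They satisfy

$$\begin{aligned}\dot P_j&=P_j\big(\omega(1-Q_j)-\varepsilon\nu(P_j-1)+\varepsilon\delta W_j\big),\\ \dot Q_j&=Q_j(P_j-1),\qquad \dot y_\lambda=y_\lambda\big(\dot s_\lambda-k(y_\lambda-1)\big).\end{aligned}\tag{11}$$

Since $\dot s_\lambda$ is linear in $(P-1,Q-1,y-1)$, system (11) has the form (1).

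In this section $K$ is independent of $\varepsilon,\delta,c$, while $K_\varepsilon$ may depend on $\varepsilon$.

*Claim 1:* There is $R$ such that, for all small $\varepsilon$ and all $\delta<\delta_0(\varepsilon)$, every solution of (10) exists for $t\ge0$ and satisfies $\limsup_{t\to\infty}(|\eta|+|v|)<R$.

*Proof of Claim 1:* We first bound the populations from above. Since $\phi\ge-1/\delta$ and the real and imaginary parts of $\lambda$ are nonnegative, we have $\dot s_\lambda\le K/\delta+\varepsilon K\|y\|$. For small $\varepsilon$ this gives

$$\frac d{dt}\log\|y\|\le\frac K\delta-\frac k2\|y\|.$$

Thus $y$ is bounded. On finite time intervals, (10) then bounds $p$ from above, next $|q|$, and finally $|p|$. So the solution is global.

Eventually $\|y\|\le K/\delta$ and $|\delta W_j|\le K$. By (11), eventually $P_j\le K_\varepsilon$ and

$$\frac d{dt}(P_j+\omega Q_j)\le K_\varepsilon-(P_j+\omega Q_j).$$

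Hence eventually $Q_j\le K_\varepsilon$.

For lower bounds, let $\ell_j=\log P_j+\frac12\log Q_j-\omega Q_j$. For large $t$,

$$\dot\ell_j=\omega-\tfrac12+\varepsilon\nu+\varepsilon\delta W_j+(\tfrac12-\varepsilon\nu)P_j-\omega P_jQ_j\ge\tfrac14-K_\varepsilon e^{\ell_j}.$$

Therefore $(P,Q)$ eventually stays in a compact subset of the open orthant that depends only on $\varepsilon$. In particular $s_\lambda$ is bounded, and the last equation in (10) gives $\limsup|v_\lambda|\le\limsup|s_\lambda|$. Integrating that equation shows that each $y_\lambda$ has time average $1$.

Without the terms $W_j$, the pairs $(P_j,Q_j)$ are predator-prey systems with self-limited prey, and $(1,1)$ is globally asymptotically stable for them (see [7]). Choose $T_\varepsilon$ so that these unforced systems carry the compact set above into $\{\delta|\eta|\le1/200\}$ in time $T_\varepsilon$. By the time averages, there are arbitrarily late intervals of length $T_\varepsilon$ on which $\int|\delta W|\,dt\le K_\varepsilon\delta$. Gronwall's inequality shows that, for small $\delta$, there are arbitrarily late times $t_0$ with $\delta|\eta(t_0)|\le1/100$.

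We finally obtain a bound independent of $\varepsilon$ and $\delta$. Let $\Phi'=\phi$, $\Phi(0)=0$, and

$$H=\sum_j\big(\Phi(p_j)+\omega\Phi(q_j)+\tfrac12\varepsilon\nu p_jq_j\big).$$

Then

$$\dot H=\varepsilon\sum_j\Big(-\nu\phi(p_j)^2+\tfrac\nu2p_j\phi(p_j)-\tfrac{\nu\omega}2q_j\phi(q_j)+\phi(p_j)W_j+\tfrac{\varepsilon\nu}2q_j\big(W_j-\nu\phi(p_j)\big)\Big).$$

In the region $\delta|\eta|\le1/10$, the ratios $\phi(p_j)/p_j$ and $\phi(q_j)/q_j$ lie in $[0.95,1.06]$. There we have $|\eta|/2\le\sqrt H\le|\eta|$ and

$$\frac d{dt}\sqrt H\le-\frac\varepsilon K\sqrt H+K\varepsilon\sum_\lambda|y_\lambda-1|.$$

Suppose that the solution stays in this region on $[t_0,t]$, that $|s_\lambda|\le S_0$ there, and that $v_\lambda(t_0)\ge-S_0$ for all $\lambda$. Then $\hat v_\lambda=\min(v_\lambda,S_0)$ stays in $[-S_0,S_0]$. Since $y_\lambda\le1$ when $v_\lambda\ge S_0$, we have $|y_\lambda-1|\le2+k^{-1}\frac d{dt}\hat v_\lambda$ almost everywhere. Variation of constants and an integration by parts give

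$$\sqrt{H(t)}\le e^{-\varepsilon(t-t_0)/K}\sqrt{H(t_0)}+K+K\varepsilon S_0.\tag{12}$$

At the late time $t_0$ found above we may take $S_0=K/\delta$, because $v_\lambda=s_\lambda-\log y_\lambda$ and $y_\lambda\le K/\delta$. For small $\varepsilon$ and $\delta$, the right side of (12) is less than $1/(20\delta)$. So the solution never leaves the region.

Now let $L_0=\limsup|\eta|$, and apply (12) from a later time with $S_0=KL_0+1$. We get $L_0\le K+K\varepsilon L_0$, and therefore $L_0\le K$. The bound for $v$ follows. $\triangleleft$

**Step 3: Reduction to an invariant manifold.** Write $\delta=\varepsilon\delta'$ with $\delta'\le1$, and set $z_\lambda=e^{v_\lambda}-M(\lambda^T\eta)$. Since $\frac d{dt}e^{v_\lambda}=k(e^{s_\lambda}-e^{v_\lambda})$, system (10) takes the form (7). The functions $f,\tilde f$ are analytic in the state and in $\varepsilon,\delta',c$. For $\delta'=0$,

$$f_j=W_j-\nu(p_j-kq_j)=W_j-2\operatorname{Re}(g_k(0)\eta_j).$$

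By (8), for $\delta'=0$ and $c=c^0$ the average $\langle f(\cdot,0)\rangle$ is the field

$$\Xi^0_j(\eta)=-\Psi_k(|\eta_j|^2)\,\eta_j.\tag{13}$$

By Claim 1, every solution eventually satisfies $|\eta|<R$ and $|z|\le K\varepsilon$. Cut off each argument of $f$ and $\tilde f$ separately, leaving them unchanged for $\|\eta\|\le3R$ and $z$ in a fixed small neighborhood of $0$. Apply the Invariant Manifold Theorem with $l=2N+3$. On the graph we obtain a system $\dot\eta=U(\eta)$, where

$$U(\eta)=i\eta+\varepsilon f(\eta,0)+O(\varepsilon^2)\quad\text{in }C^{2N+3}(\{\|\eta\|\le3R\}).$$

The field $U$ is triangular. Indeed, the $\eta_j$ in any initial group of blocks, together with the $z_\lambda$ for which $\lambda$ is supported on those blocks, form a closed subsystem. Complete orbits with bounded $z$ project to such orbits of the subsystem.

**Step 4: Exact choice of the Taylor coefficients.** For $1\le d<N$ let $\Theta_d$ be a triangular, equivariant, homogeneous polynomial field of degree $2d+1$. There are weights $c^{(d)}$, depending linearly over $\mathbb Q$ on the real and imaginary parts of its coefficients, such that:

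- $\sum_\lambda c^{(d)}_{j\lambda}\psi(\lambda)=0$ for every polynomial $\psi$ of degree at most $2d$;
- the part of degree $2d+1$ of $\sum_\lambda c^{(d)}_{j\lambda}\,g_k(|\lambda^T\eta|^2)\lambda^T\eta$ is $\Theta_{d,j}(\eta)$.

To see this, note that the second requirement prescribes the complex moments $\sum_\lambda c^{(d)}_{j\lambda}\lambda^I\bar\lambda^{I'}$ for multi-indices with $|I|=d+1$ and $|I'|=d$. The real and imaginary parts of these monomials are linearly independent modulo polynomials of lower degree. They remain so on the grid $\Lambda_j$, because a polynomial of degree at most $2N$ in the corresponding variables is determined by its values there.

Take $c=c^0+\sum_dc^{(d)}$, with the $\Theta_d$ small. For the linearization of (10), the subspace $v_\lambda=\operatorname{Re}\big(\frac k{k+i}\lambda^T\eta\big)$ is invariant. Indeed, on it $W_j=\nu(p_j-kq_j)$, so $\dot\eta=i\eta$. The other eigenvalues are close to $-k$. This subspace is therefore tangent to the graph, and the linear part of $U$ is exactly $i\eta$.

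Let $U_D$ be the part of degree $D$ of $U$, for $2\le D\le2N$, and let $\mathcal L$ be differentiation along $U$. On the graph,

$$(k+\mathcal L)e^{v_\lambda}=ke^{s_\lambda}.$$

This equation can be solved degree by degree, since differentiation along $i\eta$ has eigenvalues in $i\mathbb Z$. The solution has the following properties.

- The part of degree $D$ of $y_\lambda$ is a polynomial in $\lambda,\bar\lambda$ of degree at most $D$, without constant term.
- Its terms of degree $l$ in $\lambda,\bar\lambda$ involve only $U_2,\dots,U_{D-l+1}$.
- The terms with $l=D$ are those of $e^{s_\lambda}/M(\lambda^T\eta)$.
- $U_D$ occurs only for $l=1$, and it occurs linearly with constant coefficients.

The weights $c^{(d)}$ annihilate all terms with $l\le2d$. Substitution in (10) thus gives

$$(\mathrm{Id}-\varepsilon\mathcal T_D)U_D=\varepsilon\mathcal S_D+\varepsilon\mathcal P_D.\tag{14}$$

Here $\mathcal T_D$ is a fixed linear map. The term $\mathcal S_D$ vanishes for even $D$, while $\mathcal S_{2d+1}$ is linear in $\Theta_d$ and $\langle\mathcal S_{2d+1}\rangle=\Theta_d$. The term $\mathcal P_D$ is a polynomial in $\varepsilon$, $\delta'$, $U_2,\dots,U_{D-1}$ and the $\Theta_d$ with $2d+1<D$. All coefficients are rational.

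Now perform the Poincaré-Dulac substitutions $\eta\mapsto\eta+h_D(\eta)$, with $\langle h_D\rangle=0$, for $D=2,\dots,2N$. They remove all non-equivariant terms up to degree $2N$. They are triangular and $O(\varepsilon)$-close to the identity on bounded sets. The field becomes

$$i\xi+\varepsilon\Big(\sum_{d=1}^{N-1}\mathcal N_d(\xi)+\mathcal R(\xi)\Big),\qquad\mathcal R(\xi)=O(|\xi|^{2N+1}),$$

where $\mathcal N_d$ is triangular, equivariant and homogeneous of degree $2d+1$. By (14),

$$\mathcal N_d=\mathcal M_d(\varepsilon)\Theta_d+\mathcal Q_d(\Theta_1,\dots,\Theta_{d-1},\delta';\varepsilon),\qquad\mathcal M_d(0)=\mathrm{Id}.$$

The map $\mathcal M_d$ is linear and $\mathcal Q_d$ is polynomial. Their coefficients are rational functions of $\varepsilon$ over $\mathbb Q$, regular at $0$. Also $\mathcal Q_d$ vanishes when all its arguments do, since (13) has no terms of degree at most $2N$.

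For small positive rational $\varepsilon,\delta',\mu$ we can therefore solve

$$\sum_{d=1}^{N-1}\mathcal N_d(\xi)=\mu^{2N}F(\xi/\mu;\alpha)\tag{15}$$

successively for $\Theta_1,\dots,\Theta_{N-1}$. The resulting weights are polynomials in $\alpha$ with rational coefficients. They tend to $c^0$ as $(\varepsilon,\delta',\mu)\to0$, uniformly in $\alpha\in[0,1]$.

**Step 5: The remainder.** Let

$$h(\xi)=\frac1{2\pi}\int_0^{2\pi}te^{-it}\mathcal R(e^{it}\xi)\,dt.$$

Then $Dh(\xi)[i\xi]-ih(\xi)=\mathcal R-\langle\mathcal R\rangle$. The triangular substitution $\xi\mapsto\xi+\varepsilon h(\xi)$ replaces $\mathcal R$ by $\langle\mathcal R\rangle+O(\varepsilon)$ in $C^{2N+1}$. It does not change the terms of degree at most $2N$.

To first order in $\varepsilon$, our substitutions alter the field only by terms of average zero. So the final field is $i\xi+\varepsilon\Xi(\xi)$, where $\Xi\to\Xi^0$ in $C^{2N+1}(\{\|\xi\|\le2R\})$ as $(\varepsilon,\delta',\mu)\to0$. By (15), triangularity and Taylor's theorem,

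$$\Xi_j(\xi)=\mu^{2N}F_j(\xi/\mu;\alpha)-\Psi_k(|\xi_j|^2)\xi_j+o(1)\|\xi\|_j^{2N+1},\tag{16}$$

uniformly on this polydisc and in $\alpha$.

By (9), the polydisc is positively invariant for small parameters. Its solutions are solutions of (10), and every solution of (10) is asymptotic to one of them.

Replace $\xi$ by $\mu\xi$ and multiply time by $\varepsilon\mu^{2N-1}$. This gives (3) with $R_B=2R/\mu$. By (9) and (16),

$$|E_j|\le K\mu\|\xi\|_j^{2N+1},\qquad\operatorname{Re}(\bar\xi_jE_j)\le-\frac\mu K|\xi_j|^{2N+2}+o(1)\,\mu\|\xi\|_j^{2N+2}.$$

Fix small rational parameters with $\varepsilon\delta'<\delta_0(\varepsilon)$. Then (4) and (5) hold, and statements (a) and (b) hold for system (11).

**Step 6: Competitiveness.** Add uncoupled logistic species to (11) until it has $n-1$ species, and call its matrix $A'$. On $\mathbb R^n_+$, with coordinates $x_0,\dots,x_{n-1}$, define

$$(\tilde Ax)_0=0,\qquad(\tilde Ax)_j=\sum_{l\ge1}A'_{jl}(x_l-x_0),\qquad A=\tilde A-K_01_n1_n^T.$$

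Here $K_0$ is an integer larger than twice the modulus of every entry of $\tilde A(\alpha)$ for $\alpha\in[0,1]$. Then (1) is competitive. The sum $\Sigma=1_n^Tx$ satisfies

$$\dot\Sigma=x^T\tilde Ax+K_0\Sigma(n-\Sigma),\qquad|x^T\tilde Ax|\le\tfrac12K_0\Sigma^2.$$

So $\Sigma$ eventually lies in $[n/2,3n]$ along every nonzero solution.

For positive solutions, the ratios $x_j/x_0$ solve the system with matrix $A'$ in the time $\int x_0\,dt$. They are bounded, so $x_0$ is bounded below and this time tends to infinity. Claim 1 now gives permanence.

Finally, $x^T\tilde Ax/\Sigma^2$ is a continuous function of the ratios that vanishes when they all equal $1$. The equation for $\Sigma$ then shows that stability and global attractivity of $1_n$ are equivalent to the same properties for $A'$. This proves Theorem 3. $\triangleleft$

## 5. Proofs of Theorem 1 and Theorem 2

The auxiliary symbols of Section 4 are no longer in use. We need the following result.

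**Davis-Putnam-Robinson-Matiyasevich Theorem (see [11]):** *Every computably enumerable subset of $\mathbb Z^l$ is the projection, onto the first $l$ coordinates, of the set of integer zeros of a polynomial with integer coefficients.*

We first construct a system that searches for integer points at which a given polynomial is small. Let $\Pi(\alpha,\beta,\rho,a)$ be a polynomial with rational coefficients in $\alpha,\beta,\rho,1/\rho$ and $a\in\mathbb R^h$, nonnegative for $\rho>0$. The state is

$$X=(\chi_*,\chi_0,\dots,\chi_h,Z_1,\dots,Z_h,u)\in\mathbb C^{2h+3}.$$

For a positive integer $g$ put $\gamma=\rho^g$, $L=g(5h+2)$ and $T=\rho^{-L}$. Also put

$$\beta=\operatorname{Re}\chi_*,\qquad\omega_j=\rho^{-1}\operatorname{Re}\chi_j\quad(1\le j\le h),\qquad\Gamma=\rho^{-h}\prod_{j=1}^h|Z_j|^2.$$

Let $G(X,\rho)$ be the right side of the following system, in which a prime denotes $d/d\tau$:

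$$\begin{aligned}\chi_*'&=\gamma^5(1-|\chi_*|^2)\chi_*,\\ \chi_j'&=i\gamma^{5j}\chi_j+\gamma^5(1-|\chi_j|^2)\chi_j&&(0\le j\le h),\\ Z_j'&=i\omega_j(1-\operatorname{Re}\chi_0)Z_j+\gamma(1-Z_j)&&(1\le j\le h),\\ u'&=\Gamma\big(1-(1+\Pi(\alpha,\beta,\rho,\omega))u\big)-u.\end{aligned}\tag{17}$$

We call $\chi_*,\chi_0,\dots,\chi_h$ the *oscillators*. The vector $\omega$ slowly sweeps a large cube, $Z_j$ resonates when $\omega_j$ is near an integer, and $u$ reports the outcome. For every $\rho>0$ and every component $X_l$,

$$\operatorname{Re}(\bar X_lG_l)\le-\tfrac12\min(1,\rho^L)|X_l|^2\quad\text{if }|X_l|\ge2.\tag{18}$$

**Lemma 1:** *If $g$ is large, the following holds for all small $\rho>0$ and all $\alpha\in[0,1]$. Suppose that $\|X\|\le3$ and $\|X'-G(X,\rho)\|\le T^{-3}$ on $[-T,T]$.*

**(a)** *If $|u(0)|\ge\rho$, there is $a\in\mathbb Z^h$ with $\|a\|\le4/\rho$ and $\Pi(\alpha,\beta(0),\rho,a)\le2/|u(0)|$.*

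**(b)** *An oscillator $\chi$ with $|\chi(-T)|\ge1/3$ satisfies $\big||\chi|-1\big|\le T^{-2}$ on $[0,T]$.*

**(c)** *Suppose that all oscillators have modulus at least $1/3$ at time $-T$, and that $\Pi(\alpha,\beta(0),\rho,a)\le1/200$ for some $a\in\mathbb Z^h$ with $\|a\|\le1/\rho$. Then $|1-u|\le1/100$ on a subinterval of $[0,T]$ of length $1$.*

**Proof:** Take $g\ge h+3$ so large that, for small $\rho$, changes of size $\gamma^{1/2}$ in $\beta$ and $a$ change $\Pi$ by at most $\rho$ in the range $|\beta|\le3$, $\|a\|\le4/\rho$.

We have $|\beta'|,|\omega_j'|\le\gamma^4$ and $\chi_0'=i\chi_0+O(\gamma^5)$. For $\tau\ge-T/2$, solve the linear equation for $Z_j$ over the preceding interval of length $1/(\gamma\rho)$. The initial value contributes $O(e^{-1/\rho})$. Freezing $\omega_j$ and replacing $\chi_0$ by a uniform rotation changes the phase by $O(\gamma^2/\rho^2)=O(\gamma)$. Summing over the periods of that rotation, we obtain

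$$|Z_j|=\frac\gamma{|1-e^{2\pi(i\omega_j-\gamma)}|}\left|\int_0^{2\pi}e^{(i\omega_j-\gamma)\sigma-i\omega_j|\chi_0|\sin(\sigma-\arg\chi_0)}d\sigma\right|+O(\gamma),\tag{19}$$

with all state variables evaluated at $\tau$.

The last equation in (17) relaxes $u$, at a rate of at least $1$, towards

$$u^*=\frac\Gamma{1+\Gamma(1+\Pi)}.$$

Hence $u(\tau)$ is within $O(\gamma)$ of the convex hull of the values of $u^*$ on $[\tau-1/\rho,\tau]$.

(a) At some time in $[-1/\rho,0]$ we have $u^*\ge|u(0)|/2$. At that time $\Gamma\ge\rho/2$ and $\Pi\le2/|u(0)|-1$. The first inequality gives $|Z_j|\ge\rho^{(h+1)/2}/K$ for every $j$. By (19), $|Z_j|\operatorname{dist}(\omega_j,\mathbb Z)\le K\gamma$. So $\omega$ is within $\gamma^{1/2}$ of an integer vector $a$, which has the required properties.

(b) The function $y=|\chi|^2$ satisfies $y'=2\gamma^5y(1-y)+O(T^{-3})$. The assertion follows because $\gamma^5T\ge\gamma^{-2}$.

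(c) By (b), on $[0,T]$ we have $\beta=\beta(0)+O(T^{-2})$ and $(\arg\chi_j)'=\gamma^{5j}+O(T^{-3})$.

We construct intervals $[0,T]=\mathcal J_h\supset\dots\supset\mathcal J_0$, where $\mathcal J_j$ has length $\gamma^{-5j-2}$. For $j\ge1$, the first half of $\mathcal J_j$ contains a time at which $\cos\arg\chi_j=\rho a_j$. Let $\mathcal J_{j-1}$ start at that time. On $\mathcal J_{j-1}$ we have $|\omega_j-a_j|\le K\gamma^3/\rho\le\gamma^2$.

On $\mathcal J_0$ this holds for all $j$. Formula (19) and Bessel's integral give

$$|Z_j|=J_{|a_j|}(|a_j|)+O(\gamma).$$

The numbers $J_l(l)$ are positive and asymptotic to a positive multiple of $l^{-1/3}$ (see [18]). Therefore $\Gamma\ge\rho^{-h/3}/K$ on $\mathcal J_0$. Also $\Pi\le1/200+\rho$ there. So $1-1/200-o(1)\le u^*\le1$ on $\mathcal J_0$, and the last unit subinterval of $\mathcal J_0$ has the required property. $\triangleleft$

We next turn (17) into an admissible field. For $\xi_0\in\mathbb C$ and $\hat\xi\in\mathbb C^{2h+3}$ put $\rho=|\xi_0|^2$ and $X=\hat\xi/\xi_0$. Define

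$$F_0=\tfrac12\rho^{b+\kappa}D\,\xi_0,\qquad\hat F=\rho^b\xi_0\,G(X,\rho),\qquad D=\varepsilon_*\big(|u|/\rho\big)^{2L}-1,\tag{20}$$

where $\varepsilon_*\in[0,1/2]$ is rational. Since $X=\hat\xi\bar\xi_0/\rho$, for large integers $b\ge8$ and $\kappa$ these are equivariant polynomials without linear terms, and they vanish when $\xi_0=0$.

We shall apply Theorem 3 with $N\ge b+2\kappa$ and $\theta<3^{-2N-2}$. Any further coordinates will lie in a later block. By (5),

$$\operatorname{Re}(\bar\xi_jE_j)\le-\|\xi\|_j^{2N+2}/K\quad\text{if }3|\xi_j|\ge\|\xi\|_j.\tag{21}$$

Let $\mathcal C=\{\xi_0\ne0,\ \|X\|\le3\}$ and $d\tau=\rho^bdt$. By (4), solutions of (3) in $\mathcal C\cap\{\rho\le1\}$ satisfy

$$\rho'/\rho=\rho^\kappa D+O(\rho^{2\kappa}),\qquad X'=G(X,\rho)-\tfrac12\rho^\kappa DX+O(\rho^{2\kappa}),\tag{22}$$

with absolute constants in the error terms. Here $|D|\le K\rho^{-2L}$.

Fix $\kappa$ large and then $\rho_*>0$ small, independently of $\alpha,\varepsilon_*,N,\theta$. By (17), (18) and (22), we can arrange the following in $\mathcal C_*=\mathcal C\cap\{\rho\le\rho_*\}$.

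- The inequality $\|X\|\le3$ is preserved. So is $|\chi|\ge1/3$, for each oscillator $\chi$.
- The function $T=\rho^{-L}$ satisfies $|T'|\le\rho$.
- On an interval $|\tau-\tau_0|\le T(\tau_0)$, Lemma 1 applies with $\rho$ frozen at $\rho(\tau_0)$. Indeed, $\rho$ changes there by $O(\rho^{\kappa-3L})$, and $\partial G/\partial\rho$ is bounded by a fixed power of $1/\rho$.

We take $\varepsilon_*$ so small that $D\le0$ in $\mathcal C\cap\{\rho\ge\rho_*\}$. By (21), $\mathcal C_*$ is then positively invariant. Along its solutions $\tau\to\infty$, since $\rho$ cannot vanish in finite $\tau$. If a solution enters $\mathcal C_*$ with $T=T_0$, then Lemma 1 applies at all times after a delay of $2T_0$. During that delay $\rho$ at most doubles.

**Proof of Theorem 1:** Let $\mathcal D$ be the set of integer pairs $(p,q)$ with $q\ge1$ for which the interval $[(p-5)/q,(p+5)/q]$ misses $S$. By compactness, $\mathcal D$ is computably enumerable. Let $P(a_1,\dots,a_{h-1})$ be an integer polynomial whose integer zeros project onto $\mathcal D$. Take

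$$\Pi=\rho^{-2}\Big(P^2+\tfrac1{200}(a_2\alpha-a_1-\rho a_h)^2\Big).$$

Apply Theorem 3 to (20), with a single block and $\varepsilon_*>0$.

(a) Let $\alpha\in S$. Suppose that Lemma 1 applies at some time and that $|u|\ge\rho$. Part (a) of the lemma gives an integer vector with $P=0$ and $|a_2\alpha-a_1|\le5$. This contradicts $\alpha\in S$.

Hence, after the initial delay, a solution in $\mathcal C_*$ has $|u|<\rho$ and $D\le-1/2$. So $\rho$ decreases to $0$, and it never exceeds twice its value at entry.

Let $V=\max(3|\xi_0|,\|\hat\xi\|)$. In $\mathcal C_*$ we have $V=3\sqrt\rho$. Outside $\mathcal C_*$, (18), (21) and the choice of $\varepsilon_*$ give $\dot V\le-V^{2N+1}/K$. Therefore every solution satisfies $V(t)\le\sqrt2\,V(0)$ and $V(t)\to0$.

(b) Let $\alpha\notin S$. Since $S$ is closed, $P$ has an integer zero with $|a_2\alpha-a_1|\le1$. For every small $\rho$ we can choose an integer $a_h$ such that $\|a\|\le1/\rho$ and $\Pi\le1/200$.

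Consider a solution in $\mathcal C_*$ whose oscillators all start with modulus $1$. By Lemma 1(c), when $\rho$ is small, each interval of length $4T$ contains a unit interval on which $D\ge\varepsilon_*T^2/K-1$. Elsewhere $D\ge-1$. By (22), there is $\rho_1>0$ such that, if $\rho\le\rho_1$ at the start of an interval of length $4T$, then $\log\rho$ increases over it by at least $\rho^\kappa$.

Consequently $\limsup\rho\ge\rho_1$. Such solutions start arbitrarily close to $0$. Theorem 3 transfers both conclusions to (1). $\triangleleft$

**Proof of Theorem 2:** For a permanent competitive family, the solution is a computable function of $(\alpha,x(0),t)$ (see [5]). Its convergence to $1_n$ is therefore an arithmetical condition on $(\alpha,x(0))$. Quantifying over $x(0)$ shows that the set of parameters with a globally attractive equilibrium is $\Pi^1_1$.

Conversely, let $S$ be given by (2). For a positive integer $p$, let $s(p)$ list the lengths of those maximal runs of ones in the binary expansion of $p$ that are followed by a zero, from left to right. Let $\mathcal D$ be the decidable set of integer triples $(p,q,\tilde p)$ such that:

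- $q\ge2$ is a power of $2$ and $q/2\le p<q$;
- $s(p)$ is nonempty and $\operatorname{dist}(\tilde p/q,C_{s(p)})\le1/q$.

Let $P(a_1,\dots,a_h)$ be an integer polynomial whose integer zeros project onto $\mathcal D$. In (20) take $\varepsilon_*=0$ and

$$\Pi=\rho^{-1}P^2+\rho^{-3}(a_2\beta-a_1-\rho)^2+\tfrac1{400}(a_2\alpha-a_3)^2.$$

We add a controlled version of Example 1. Let $\xi_u$ be the coordinate of $\hat\xi$ that corresponds to $u$. With $w,r,Y$ as in that example, put $\mathcal I=|\xi_0-\xi_u|^2+|\hat\xi|^4$ and

$$\begin{aligned}\mathcal A&=-r(Y+2)(Y^2+Y+r)-\rho Y,\\ \mathcal B&=r(2-Y^2-r)+\rho^2/r-2000(\mathcal I+\rho Y^2),\\ F_{w_1}&=\tfrac12r^3\big(\mathcal B+(3-Y)\mathcal A\big)w_1,\qquad F_{w_2}=\tfrac12r^3\big(\mathcal B-(3+Y)\mathcal A\big)w_2.\end{aligned}\tag{23}$$

The last two expressions are polynomials, because $rY$ is one. The whole field is admissible for the three blocks $\xi_0$, $\hat\xi$, $w$. Apply Theorem 3 with $N$ large and $\theta$ small.

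Along every solution the first two blocks tend to zero. There are two cases.

- If $\xi_0(0)=0$, then $\xi_0\equiv0$ by (4), and $\hat\xi\to0$ by (21).
- Otherwise the first equation in (22) holds for small $\rho$ regardless of $X$, and $\rho$ decreases to $0$. When $\|X\|\ge2$ and $\rho$ is small, (18) and (21) give $(\log\|X\|)'\le-1/(4T)$. Since $T'\le1$, the solution enters $\mathcal C_*$. There $\mathcal I=\rho|1-u|^2+O(\rho^2)$.

*Claim 3:* If $\alpha\in S$, every solution with $\xi_0\ne0$ eventually satisfies $|u|<1/2$. If $\alpha\notin S$, then for any small $\rho(0)>0$ and any $w(0)$ there is a solution in $\mathcal C_*$ with $|1-u|\le1/100$ on arbitrarily late $\tau$-intervals of length $1$.

*Proof of Claim 3:* Suppose that a solution in $\mathcal C_*$ has $|\chi_*|\ge1/3$ at some time. This inequality persists. By (17) and (22), $(\arg\chi_*)'=O(\rho^{2\kappa})$, and $\int_\tau^\infty\rho^{2\kappa}=O(\rho(\tau)^\kappa)$. Together with Lemma 1(b), this gives

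$$\beta=\beta_\infty+O(\rho^3)\quad\text{for some constant }\beta_\infty.$$

Assume that $|u|\ge1/2$ at arbitrarily late times. At each of them Lemma 1(a) gives $(p,q,\tilde p)\in\mathcal D$ with

$$q\le4/\rho,\qquad|q\beta-p-\rho|\le2\rho^{3/2},\qquad|q\alpha-\tilde p|\le40.$$

Then $\beta>p/q\ge1/2$, so the preceding paragraph applies and $q\beta_\infty-p=\rho(1+o(1))$.

These numbers are positive and tend to $0$. Therefore $q\to\infty$, the number $\beta_\infty$ is not a dyadic rational, and the fractions $p/q$ are truncations of its binary expansion. Let $f$ list the lengths of the runs of ones in that expansion. The sequences $s(p)$ are initial segments of $f$ whose lengths tend to infinity, and $\operatorname{dist}(\alpha,C_{s(p)})\le41/q$. The sets $C_{(f_1,\dots,f_l)}$ are closed and nested, so they all contain $\alpha$. Hence $\alpha\notin S$.

Now let $\alpha\notin S$, and choose $f$ as in (2). We construct a number $\beta^\circ$ with binary digits

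$$1^{f_1}0\;0^{t_1}\;1^{f_2}0\;0^{t_2}\cdots.$$

Let $p_l/q_l$ be its truncation just before the block $0^{t_l}$. Then $(p_l,q_l,\lfloor q_l\alpha\rfloor)\in\mathcal D$, so this triple extends to an integer zero $a^{(l)}$ of $P$. Having chosen $a^{(l)}$, choose $t_l\ge l$ with $2^{t_l}\ge\|a^{(l)}\|$. The numbers $\rho_l=q_l\beta^\circ-p_l$ satisfy $0<\rho_l\le2^{-t_l}$.

Start with $\chi_*=e^{i\varphi}$, all other oscillators equal to $1$, and $Z=u=0$. The argument of $\chi_*$ converges uniformly in $\varphi\in[-\pi,\pi]$ to a limit close to $\varphi$. This limit is continuous in $\varphi$, so some $\varphi$ gives $\beta_\infty=\beta^\circ$.

For large $l$, this solution passes through $\rho=\rho_l$. At that time $\|a^{(l)}\|\le1/\rho$ and $\Pi(\alpha,\beta,\rho,a^{(l)})\le1/400+O(\rho)$. Lemma 1(c) completes the proof. $\triangleleft$

It remains to study $w$. Once the first two blocks are small, (5) and (23) show that $r$ decreases at a definite rate when $r\ge3$. So eventually $r\le3$. If also $\|(\xi_0,\hat\xi)\|\le3r^{1/4}$, then (4) gives, for large $N$ and small $\theta$,

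$$\dot Y=r^3\big((9-Y^2)\mathcal A+e_1\big),\qquad\dot r=r^4(\mathcal B+e_2),\qquad|e_1|,|e_2|\le10^{-3}r^2.\tag{24}$$

In $\mathcal C_*$ this applies whenever $\rho^2\le r\le3$. If in addition $r\ge100\rho$, direct substitution in (23) and (24) gives

$$\dot Y\le-r^4/2\quad\text{for }\tfrac54\le|Y|\le\tfrac32,\qquad\dot r\le-r^5/5\quad\text{for }|Y|\ge\tfrac32.\tag{25}$$

*Claim 4:* If $\xi_0\equiv0$, or if eventually $|u|<1/2$, then $w\to0$.

*Proof of Claim 4:* Put $\varsigma=|\hat\xi|^4$ in the first case and $\varsigma=\rho$ in the second. For large $t$ we have

$$\rho\le\varsigma,\qquad\mathcal I\ge\varsigma/4,\qquad|\dot\varsigma|\le\varsigma^6,$$

and (24) holds when $r\ge100\varsigma$ and $r>0$.

At $r=100\varsigma>0$ we have $\mathcal B+e_2\le-\varsigma$, and so $\dot r<100\dot\varsigma$. Thus, if $r\le100\varsigma$ at a late time, this inequality persists and $r\to0$. The same is trivially true when $\varsigma\equiv0$.

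Otherwise $r>100\varsigma$ for all large $t$. By (25), the levels $Y=\pm5/4,\pm3/2$ can only be crossed downwards. So one of the following cases holds for all large $t$.

- $|Y|\ge3/2$. Then $r\to0$ by (25).
- $5/4\le|Y|\le3/2$. Then $\int r^4dt<\infty$ by (25). Since $\dot r$ is bounded, $r\to0$.
- $|Y|\le5/4$. Then $2-Y^2-r\ge1/10$ for $r\le1/3$. Since $\rho,\mathcal I\to0$, on each range $0<\epsilon\le r\le1/3$ the derivative $\dot r$ is eventually bounded below by a positive constant. So either $r\to0$ or eventually $r\ge1/3$. In the latter case $Y^2+Y+r\ge1/12$, and (24) gives $\dot Y\le-r^4/4$. This is impossible.

This proves the claim. $\triangleleft$

*Claim 5:* Let $\alpha\notin S$. Take the solution from Claim 3 with $Y(0)=0$ and $r(0)=\rho(0)$ small. Then $w$ does not tend to $0$.

*Proof of Claim 5:* By (23) and (24), $\dot r>0$ at $r=\rho^2$. Also $\dot Y<0$ at $Y=1/2$ and $\dot Y>0$ at $Y=-5/2$. Since $\rho$ decreases, for all $t\ge0$ we have

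$$\rho^2\le r\le3,\qquad-5/2\le Y\le1/2.$$

We also have $|\dot\rho|\le\rho^6$ and $\int\rho^7dt=\infty$, because $b\ge8$.

Suppose that $r\to0$. We first show that eventually $|Y|\le1/2$. At $Y=-1/2$ we have $\dot Y>0$ provided $r\le1/8$. So the assertion holds if $r$ never reaches $1/8$.

Otherwise let $t_1$ be the last time with $r=1/8$. Then $\dot r(t_1)\le0$, which forces $Y(t_1)<-5/4$. It suffices to show that $Y$ reaches $-1/2$ after $t_1$. Suppose that it does not.

- If $r>100\rho$ for all $t\ge t_1$, then by (25) eventually $Y\le-3/2$ and $\frac d{dt}\log(r/\rho)\le-\rho^4$. This is impossible. So $r\le100\rho$ at some time after $t_1$.
- For $\rho/100\le r\le100\rho$ and $Y\le-1/2$ we have $\mathcal B+e_2\le-\rho$, and so $\frac d{dt}\log(r/\rho)\le-\rho^4/K$. Hence eventually $r\le\rho/100$.
- Then $\mathcal A\ge0.44\rho$ and $\dot Y\ge r^3\rho\ge\rho^7$. This contradicts the boundedness of $Y$.

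So eventually $|Y|\le1/2$. Next, for $\epsilon\le|Y|\le1/2$ and $r\le\epsilon/4$, both terms of $\mathcal A$ have the sign of $-Y$, and the first dominates $e_1$. Thus $\frac d{dt}|Y|\le-\epsilon\rho^7$ there. It follows that $Y\to0$.

Now consider a late interval on which $|1-u|\le1/100$. On it $2000(\mathcal I+\rho Y^2)\le\rho$, and hence

$$\mathcal B+e_2\ge r+\rho^2/r-\rho\ge\rho,\qquad\frac d{dt}\log r\ge\rho^7.$$

The function $\rho$ is constant up to a factor $1+o(1)$ on this interval, whose length in $t$ is at least $\frac12\rho^{-8}$. So $\log r$ increases by at least $1/(K\rho)$. This contradicts $\rho^2\le r\le3$. $\triangleleft$

By Claims 3, 4 and 5, all solutions of (3) tend to $0$ if and only if $\alpha\in S$. Theorem 3(a) now gives Theorem 2. $\triangleleft$

## 6. Conclusions

For sufficiently many species, neither global asymptotic stability nor global attractivity of the interior equilibrium point has an effective characterization. This remains true for competitive systems that are known to be permanent. For global attractivity, the parameter sets that occur in rational polynomial families are exactly the effectively coanalytic ones.

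Two questions remain. First, the dimensions produced by the proofs are very large, and we have not estimated the smallest dimension in which undecidability occurs. Second, all our matrices have purely imaginary eigenvalues, which the proofs use in an essential way. We do not know whether global attractivity is decidable for permanent competitive systems with a Hurwitz matrix.
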